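# The Half-Step Law: Statistically Efficient Policy Learning with MetaAugment

Claude

*Autonomous unpublished manuscript*

## Abstract

Weights for augmented samples can be learned by differentiating a validation loss through one virtual gradient step. Such one-step methods are usually regarded as cheap but short-sighted. MetaAugment has a feature that its convergence analysis leaves out: the length $\alpha$ of the virtual step is trained separately from the real learning rate $\gamma$. In this paper, we ask what $\alpha$ learns and whether it matters. For general networks, we prove under a one-dimensional curvature condition that $\alpha$ approaches $\gamma/2$. We then study linear regression with whitened features, where augmentation adds label noise of unknown, sample-dependent variance. For three policy parameterizations, MetaAugment finds the optimal weights from any initialization, provided that they are representable. The averaged task model attains the semiparametric efficiency bound, whatever the validation labels are. Every other fixed ratio $\alpha/\gamma$ is inefficient on some instance, and the usual choice $\alpha=\gamma$ can lose a factor arbitrarily close to two.

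## Introduction

Data augmentation produces samples of uneven quality. A crop that removes background leaves the label intact, while the same crop applied to another image may remove the object. MetaAugment (Zhou et al. 2021) addresses this with a policy network that weights each augmented sample. The task network takes a virtual step of length $\alpha$, and the policy is updated to lower the validation loss at the resulting point. The task network then takes its real step, of length $\gamma$.

A single step seems too short to judge a policy, since the value of a weighting lies in the accuracy of the model at the end of training. Short horizons are known to bias meta-gradients (Wu et al. 2018), and the usual remedy is to look further ahead.

Zhou et al. make $\alpha$ trainable in order to avoid choosing a schedule for it, and they hold it fixed in their theorems. Since the virtual step is never applied, nothing forces $\alpha$ to agree with $\gamma$. This raises a question: *which value does the inner learning rate learn, and how does that value change the learned policy?*

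In this paper, we show that it learns half of the real step. Once training levels off, the real step leaves the validation loss unchanged on average, and a parabola with equal values at $0$ and $\gamma$ has its minimum at $\gamma/2$. The consequence for the policy is less expected. At this value of $\alpha$, the meta-gradient acts like heat conduction between samples, where the temperature of a sample is its weight times its noise variance. The temperatures equalize, and equal temperatures mean inverse-variance weights.

We make three contributions.

1) We prove a finite-time bound on $\alpha-\gamma/2$ for general task and policy networks.

2) In heteroscedastic linear regression, we prove that the coupled stochastic iteration finds the optimal weights globally. It is asymptotically as accurate as an oracle that knows every noise variance. To our knowledge, this is the first statistical efficiency guarantee for one-step meta-reweighting.

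3) We prove that the guarantee fails for every other fixed ratio $\alpha/\gamma$, and for every validation covariance that is not a multiple of the identity.

## Related Work

**Meta-Learned Sample Weights.** Ren et al. (2018) weight samples by the alignment of training and validation gradients. Meta-Weight-Net (Shu et al. 2019) trains a weighting network with $\alpha=\gamma$. MetaAugment takes its learnable inner rate from Li et al. (2017) and Antoniou et al. (2019). The convergence results for these reweighting methods bound gradient norms and do not identify the learned weights. Zhang et al. (2025) show that gradient alignment filters wrong labels in wide networks until the validation residual becomes small. They treat the second-order part of the virtual step as an error term, whereas in our setting it supplies the information about the noise. Das et al. (2026) study the benefits of longer horizons for data weights. We keep a horizon of one step.

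**Step Sizes at Stationarity.** McCandlish et al. (2018) observed that training settles into updates about twice as long as the line-search optimum. The underlying balance is a fluctuation-dissipation relation (Yaida 2019). The factor of one half is therefore known for line search, and Theorem 1 proves that the coupled meta-learning iteration tracks it. Midpoints also occur in attribution. For a quadratic validation loss, the second-order In-Run Data Shapley score of Wang et al. (2025) is gradient alignment at the midpoint of the step. Sekimoto (1998) defines heat by a midpoint rule, which suggested our thermal interpretation. These works do not determine the weights obtained by training a policy on that signal.

**Efficient Estimation.** The optimality of inverse-variance weights is due to Aitken (1935), and the semiparametric bound to Chamberlain (1987). Carroll (1982) and Robinson (1987) attain this accuracy by estimating the variance function explicitly. Our point is that MetaAugment, which has no such estimation step, attains it too. The proofs use the averaging argument of Polyak and Juditsky (1992) and the method of perturbed Lyapunov functions (Kushner and Yin 2003).

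## Methodology

### MetaAugment with a Learnable Inner Rate

Let $V$ be the validation loss. Iteration $t$ draws $n$ augmented samples, with loss gradients $g_{t,i}$ at $w_t$ and policy weights $P_{t,i}(\theta)$. It independently draws a uniform validation mini-batch, with loss $V_t$. Write

$$G_t(\theta)=\frac1n\sum_{i=1}^nP_{t,i}(\theta)g_{t,i},\qquad G_t=G_t(\theta_t),\qquad v_t=\nabla V_t(w_t-\alpha_tG_t).$$

The updates are

$$\alpha_{t+1}=\Pi_{[0,\bar\alpha]}\big(\alpha_t+\beta\langle G_t,v_t\rangle\big),\tag{1}$$

$$\theta_{t+1}=\Pi_\Theta\Big(\theta_t+\frac{\beta\alpha_t}{n}\sum_{i=1}^n\langle g_{t,i},v_t\rangle\nabla_\theta P_{t,i}(\theta_t)\Big),\tag{2}$$

$$w_{t+1}=w_t-\gamma G_t(\theta_{t+1}).\tag{3}$$

These are Eqs. (2)–(4) of Zhou et al., with Euclidean projections added. Here $0<\bar\alpha\le1$ is a constant, $\Theta$ is closed and convex, $\alpha_0\in[0,\bar\alpha]$, and $\theta_0\in\Theta$. We write $\mathbb E_t$ for expectation given the history before iteration $t$.

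### A Model of Augmentation Noise

To compare learned weights with optimal ones, we use a linear task model with loss $\frac12(x^\top w-y)^2$. The policy sees $z=(x,e)$, which consists of the feature $x\in\mathbb R^d$ of the augmented sample and the embedding $e$ of its transformation. As in MetaAugment, it does not see the label. We assume the following.

**(B1)** The augmented samples are i.i.d., with $y=x^\top w^*+\varepsilon$ and $\mathbb E[\varepsilon\mid z]=0$. Both $x$ and $\varepsilon$ are bounded, $\mathbb E[xx^\top]\succ0$, and $\sigma^2(z)=\mathbb E[\varepsilon^2\mid z]$ is bounded away from zero.

**(B2)** The set $\Theta$ is compact. The policy $P_\theta(z)>0$ is twice continuously differentiable in $\theta$. The quantities $P$, $1/P$, $\nabla_\theta P$ and $\nabla_\theta^2P$ are uniformly bounded.

**(B3)** The validation set is fixed and finite, and its features are whitened: their second-moment matrix is $M=I$. Its labels are arbitrary.

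For example, let an image consist of independent random signs on a random set $O$ of object pixels, and let its label be linear in the pixels plus independent centered noise of variance $\sigma_0^2$. If the transformation erases an independently chosen set $J$ of pixels, then $\mathbb E[\varepsilon\mid z]=0$ and

$$\sigma^2(z)=\sigma_0^2+\mathbb E\Big[\sum_{j\in O\cap J}(w_j^*)^2\,\Big|\,z\Big].$$

The damage thus depends on both the transformation and the position of the object.

Let $\mathbb E_z$ denote the average over a fresh sample, and define

$$\tau_\theta=P_\theta\sigma^2,\qquad H_\theta=\mathbb E_z[P_\theta xx^\top],\qquad \Sigma_\theta=\mathbb E_z[P_\theta\tau_\theta xx^\top].$$

Least squares with weights $P_\theta$ has asymptotic covariance $\Omega_\theta=H_\theta^{-1}\Sigma_\theta H_\theta^{-1}$. The efficiency bound is $\Omega_*=(\mathbb E_z[xx^\top/\sigma^2])^{-1}$, attained by $P\propto1/\sigma^2$. We measure a policy by its excess variance

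$$\mathcal E(\theta)=\operatorname{tr}(\Omega_\theta-\Omega_*)\ge0.$$

We call a policy class *exact* if $P_{\theta^*}\propto1/\sigma^2$ for some $\theta^*\in\Theta$ and one of the following holds:

- (i) $\log P_\theta$ is affine in $\theta$.
- (ii) $P_\theta$ is affine in $\theta$.
- (iii) The inputs fall into finitely many groups $j(z)$, the policy is $P_\theta(z)=\operatorname{sigmoid}(\theta_{j(z)})$, and $\Theta$ is a box.

Exact classes are assigned *defect* $\delta=0$. For any other policy network, the defect is

$$\delta=\min_{\theta^*\in\Theta,\,c_0>0}\ \sup_z\Big|\log\frac{\tau_{\theta^*}(z)}{c_0}\Big|+\frac{\operatorname{diam}(\Theta)^2}{2}\sup_{\theta,z}\big\|\nabla^2_\theta\log P_\theta(z)\big\|.\tag{4}$$

### Convergence Analysis

All proofs are given in the Appendix. The first result does not use the linear model, and it allows the policy to read the features of the task network.

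**Theorem 1.** *Suppose that:*

*(A1) The sample losses, their gradients, the policy and its $\theta$-gradient are bounded, and $V$ has a Lipschitz Hessian.*

*(A2) Almost surely, for every $t$, the function $\varphi_t(s)=\mathbb E_tV(w_t-sG_t)$ is $\mu$-strongly convex on $[0,\bar\alpha]$.*

*If $0<\beta\le\gamma\le\min\{\bar\alpha,1/\mu\}$, then*

$$\mathbb E(\alpha_t-\gamma/2)^2\le C\big(e^{-\mu\beta t}+\beta/\gamma+\gamma^4\big),\tag{5}$$

*where $C$ does not depend on $t$, $\beta$ or $\gamma$.*

Hence $\alpha_t/\gamma$ is close to $1/2$ after a transient whenever $\beta\ll\gamma^3\ll1$. Assumption (A2) asks for positive curvature on average along the stochastic gradient. It does not require $V$ to be convex.

From now on we work in the linear model. We run $T$ iterations with

$$\gamma=T^{-1/8},\qquad\beta=T^{-5/8},\tag{6}$$

where $T$ is sufficiently large. Constants $C$ may depend on the instance and the initialization, but not on $t$ or $T$.

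**Theorem 2.** *Under (B1)–(B3), from any initialization, $\mathbb E(\alpha_t/\gamma-1/2)^2\le CT^{-1/4}$ for all $t\ge T^{3/4}$, and*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\,\mathcal E(\theta_t)\le CT^{-1/8}+C'\delta^2.\tag{7}$$

*Here $C'$ depends only on the data distribution and an upper bound on $\sup P/\inf P$.*

*Suppose further that $\delta=0$ and that no subspace $W\ne\{0\},\mathbb R^d$ satisfies $x\in W\cup W^\perp$ almost surely. Then the weights approach inverse-variance weights:*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\min_{c>0}\mathbb E_z\Big[\|x\|^2\big(P_{\theta_t}(z)\sigma^2(z)-c\big)^2\Big]\le CT^{-1/8}.\tag{8}$$

Next we compare the average $\bar w_T=\frac1T\sum_{t<T}w_t$ from the same run with the oracle

$$w_T^{\rm or}=w^*+\frac1{nT}\sum_{t<T}\sum_{i=1}^n\Omega_*\frac{x_{t,i}\,\varepsilon_{t,i}}{\sigma^2(z_{t,i})},$$

which is the leading term of weighted least squares with known variances.

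**Theorem 3.** *Under (B1)–(B3),*

$$nT\,\mathbb E\|\bar w_T-w_T^{\rm or}\|^2\le CT^{-1/8}+2C'\delta^2.$$

*In particular, if $\delta=0$, then $\sqrt{nT}(\bar w_T-w^*)$ converges in distribution to $N(0,\Omega_*)$, and $nT\,\mathbb E\|\bar w_T-w^*\|^2\to\operatorname{tr}\Omega_*$.*

To see the mechanism, let $S_\theta$ be the symmetric solution of

$$H_\theta S_\theta+S_\theta H_\theta=2\Sigma_\theta.\tag{9}$$

To first order, the iterates fluctuate around $w^*$ with covariance $\frac{\gamma}{2n}S_\theta$. When $\alpha=\kappa\gamma$, Lemma 4 shows that the policy is driven by the mean meta-gradient

$$h_\kappa(\theta)=\mathbb E_z\big[\nabla_\theta P_\theta(z)\;x^\top M\big(S_\theta-2\kappa\tau_\theta(z)I\big)x\big].\tag{10}$$

The validation labels do not appear, because they multiply a fluctuation of mean zero. For $\kappa=1/2$ and $M=I$, Lemma 1 gives

$$P(z)\,x^\top(S-\tau(z)I)x=\mathbb E_{z'}\big[K(z,z')(\tau(z')-\tau(z))\big]\tag{11}$$

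with a symmetric kernel $K\ge0$. Thus a sample gains weight when its temperature $\tau$ is below that of the samples it is coupled to.

## Ablation Studies

We remove two ingredients in turn. Both studies are theorems about the stochastic iteration with the step sizes (6).

**Inner Learning Rate.** Suppose that update (1) is replaced by a fixed value $\alpha_t=\kappa\gamma$.

**Theorem 4.** *Let $\kappa>0$, $\kappa\ne1/2$, and $1<\Lambda<\max\{2\kappa,(1/\kappa-1)^2\}$. There is an instance with $d=1$, satisfying (B1)–(B3), with an exact policy class and noiseless validation labels, on which $\alpha_t=\kappa\gamma$ gives*

$$\lim_{T\to\infty}nT\,\mathbb E(\bar w_T-w^*)^2>\Lambda\,\Omega_*$$

*from every initialization.*

On the same instance, the learned inner rate attains $\Omega_*$ by Theorem 3. The difference has a simple explanation for $d=1$, where (10) reads

$$h_\kappa=-\Sigma_\theta\nabla_\theta\log\big(\Sigma_\theta^{\kappa}/H_\theta\big).$$

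With $\kappa=1$, the policy minimizes $\Sigma/H$, the fluctuation of the current iterate. It can lower this by moving weight to uninformative samples, which merely slows training down. With $\kappa=1/2$, it minimizes $\Sigma/H^2=\Omega_\theta$, which a slowdown does not improve.

**Whitening.** If $\tau$ is constant, then $S=\tau I$, so inverse-variance weights are a zero of $h_{1/2}$ for every $M$. Without whitening, however, this zero can repel the policy.

**Theorem 5.** *Let the validation second-moment matrix $M\succ0$ not be a multiple of $I$. There are a distribution satisfying (B1) and a constant $c>0$ with the following property. For every $\delta_0>0$, there is a policy class satisfying (B2), with values in $[1,2]$ and defect at most $\delta_0$, on which (1)–(3) give $\frac1T\sum_{t<T}\mathbb E\,\mathcal E(\theta_t)\to c$.*

Thus (7) fails for every such $M$. Whitening can always be arranged by a linear change of features, provided that the validation features span $\mathbb R^d$.

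## Conclusions

The learnable inner rate of MetaAugment settles at half of the real learning rate. In heteroscedastic linear regression, this is the only fixed ratio at which one virtual step leads to statistically optimal weights on all the instances considered here.

The efficiency result assumes a well-specified linear model, fresh samples and a fixed transformation sampler. It concerns augmentations that add variance. Augmentations that add bias, for which the validation labels should matter, are not covered. Neither are momentum and the within-batch normalization of weights used in the experiments of Zhou et al. For a general sigmoid network, we obtain only the bound in terms of its defect. We have not optimized the exponent $1/8$ or the dependence of the constants on the dimension.

## References

Aitken, A. C. 1935. On least squares and linear combination of observations. *Proc. Royal Society of Edinburgh* 55.

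Antoniou, A.; Edwards, H.; and Storkey, A. 2019. How to train your MAML. *ICLR*.

Carroll, R. J. 1982. Adapting for heteroscedasticity in linear models. *Annals of Statistics* 10.

Chamberlain, G. 1987. Asymptotic efficiency in estimation with conditional moment restrictions. *Journal of Econometrics* 34.

Das, R.; Patel, N.; Razaviyayn, M.; and Mirrokni, V. 2026. Less is more: Convergence benefits of fewer data weight updates over longer horizon. arXiv:2602.19510.

Kushner, H. J.; and Yin, G. G. 2003. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer.

Li, Z.; Zhou, F.; Chen, F.; and Li, H. 2017. Meta-SGD: Learning to learn quickly for few-shot learning. arXiv:1707.09835.

McCandlish, S.; Kaplan, J.; Amodei, D.; and OpenAI Dota Team. 2018. An empirical model of large-batch training. arXiv:1812.06162.

Polyak, B. T.; and Juditsky, A. B. 1992. Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization* 30.

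Ren, M.; Zeng, W.; Yang, B.; and Urtasun, R. 2018. Learning to reweight examples for robust deep learning. *ICML*.

Robinson, P. M. 1987. Asymptotically efficient estimation in the presence of heteroskedasticity of unknown form. *Econometrica* 55.

Sekimoto, K. 1998. Langevin equation and thermodynamics. *Progress of Theoretical Physics Supplement* 130.

Shu, J.; Xie, Q.; Yi, L.; Zhao, Q.; Zhou, S.; Xu, Z.; and Meng, D. 2019. Meta-Weight-Net: Learning an explicit mapping for sample weighting. *NeurIPS*.

Wang, J. T.; Mittal, P.; Song, D.; and Jia, R. 2025. Data Shapley in one training run. *ICLR*.

Wu, Y.; Ren, M.; Liao, R.; and Grosse, R. 2018. Understanding short-horizon bias in stochastic meta-optimization. *ICLR*.

Yaida, S. 2019. Fluctuation-dissipation relations for stochastic gradient descent. *ICLR*.

Zhang, Y.; Holtz, C.; Mishne, G.; and Cloninger, A. 2025. Revisiting meta-learning with noisy labels: Reweighting dynamics and theoretical guarantees. arXiv:2510.12209.

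Zhou, F.; Li, J.; Xie, C.; Chen, F.; Hong, L.; Sun, R.; and Li, Z. 2021. MetaAugment: Sample-aware data augmentation policy learning. *AAAI*. arXiv:2012.12076.

## Appendix

### A.1 Analysis on the Mean Meta-Gradient

Fix $\theta$ and drop it from the notation. Define

$$D=\mathbb E_z\big[P\,\|(S-\tau I)x\|^2\big].$$

**Lemma 1.** *Assume (B1) and (B2).*

*(a) If $\psi'\ge m>0$ on an interval containing the range of $\tau$, then*

$$\mathbb E_z\big[\psi(\tau)P\,x^\top(S-\tau I)x\big]\le-mD.$$

*(b) The excess variance satisfies*

$$\mathcal E=\mathbb E_z\big\|H^{-1}P\sigma x-\Omega_*x/\sigma\big\|^2\le\frac{D}{\lambda_{\min}(H)^2\inf\tau}.$$

*(c) Under the subspace condition of Theorem 2, $\min_{c>0}\mathbb E_z[\|x\|^2(\tau-c)^2]\le CD$.*

*Proof.* (a) By (9),

$$S=2\int_0^\infty e^{-rH}\Sigma e^{-rH}dr,\qquad\text{and likewise}\qquad I=2\int_0^\infty e^{-rH}He^{-rH}dr.$$

Let $z'$ be an independent copy of $z$, write $\tau'=\tau(z')$, and set

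$$K(z,z')=2P(z)P(z')\int_0^\infty\big(x^\top e^{-rH}x'\big)^2dr.$$

This kernel is symmetric and nonnegative. Substituting the definitions of $\Sigma$ and $H$ into the two integrals gives $Px^\top Sx=\mathbb E_{z'}[K\tau']$ and $P\|x\|^2=\mathbb E_{z'}K$. This proves (11). Symmetrizing in $z$ and $z'$,

$$\mathbb E_z\big[\psi(\tau)P\,x^\top(S-\tau I)x\big]=-\tfrac12\mathbb E\big[K(\psi(\tau)-\psi(\tau'))(\tau-\tau')\big]\le-\tfrac m2\mathbb E\big[K(\tau-\tau')^2\big].$$

The same equality with $\psi(\tau)=\tau$ gives

$$\tfrac12\mathbb E\big[K(\tau-\tau')^2\big]=\mathbb E_z[P\tau^2\|x\|^2]-\operatorname{tr}(S\Sigma).$$

On the other hand, $D=\mathbb E_z[P\tau^2\|x\|^2]-2\operatorname{tr}(S\Sigma)+\operatorname{tr}(S^2H)$. By (9), $\operatorname{tr}(S^2H)=\operatorname{tr}(S\Sigma)$, so the two quantities agree.

(b) Put $p=H^{-1}P\sigma x$ and $q=x/\sigma$. Then

$$\mathbb E_z[pp^\top]=\Omega_\theta,\qquad\mathbb E_z[pq^\top]=I,\qquad\mathbb E_z[qq^\top]=\Omega_*^{-1}.$$

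Hence $A=\Omega_*$ minimizes $\mathbb E_z\|p-Aq\|^2$ over matrices $A$, and the minimum is $\mathcal E$. The choice $A=H^{-1}S$ gives $p-Aq=H^{-1}(\tau I-S)x/\sigma$. The bound follows from $1/\sigma^2=P/\tau$.

(c) The map $R(A)=\mathbb E_z\operatorname{dist}(Ax,\mathbb Rx)^2$ is a nonnegative quadratic form on symmetric matrices, and adding a multiple of $I$ to $A$ does not change it. If $R(A)=0$ and $W$ is an eigenspace of $A$, then $x\in W\cup W^\perp$ almost surely. The subspace condition then forces $A\in\mathbb RI$. So $R$ is positive definite on traceless symmetric matrices.

With $c=\operatorname{tr}S/d>0$, we obtain $\|S-cI\|^2\le CR(S)\le CD$. The claim follows from $(\tau-c)x=(\tau I-S)x+(S-cI)x$. ∎

### A.2 Useful Lemmas

**Lemma 2.** *Assume (A2) and the step-size conditions of Theorem 1. Suppose that there are random variables $\rho_t\ge1$, determined before iteration $t$, with $\mathbb E\rho_t^8\le C$ and*

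$$|V(w_t)|+|V(w_{t+1})|+|\langle G_t,v_t\rangle|\le C\rho_t^2,\tag{12}$$

$$\big|\mathbb E_tV(w_{t+1})-V(w_t)-\gamma\varphi_t'(\gamma/2)\big|\le C\gamma(\gamma^2+\beta)\rho_t^4.\tag{13}$$

*Then (5) holds.*

*Proof.* Put $a_t=\alpha_t-\gamma/2$ and $X_t=\langle G_t,v_t\rangle$. The validation batch is independent of the training batch, so $\mathbb E_tX_t=-\varphi_t'(\alpha_t)$. Since projection is nonexpansive and $\gamma/2\in[0,\bar\alpha]$,

$$a_{t+1}^2\le(a_t+\beta X_t)^2,\qquad|a_{t+1}-a_t|\le\beta|X_t|.$$

Define $\Phi_t=a_t^2+\frac{2\beta}{\gamma}a_tV(w_t)$. Then

$$\Phi_{t+1}-\Phi_t\le2\beta a_t\Big(X_t+\frac{V(w_{t+1})-V(w_t)}{\gamma}\Big)+\beta^2X_t^2+\frac{2\beta^2}{\gamma}|X_t||V(w_{t+1})|.$$

Using (12) and (13), and then (A2) and Young's inequality,

$$\begin{aligned}\mathbb E_t\Phi_{t+1}-\Phi_t&\le-2\beta a_t\big(\varphi_t'(\alpha_t)-\varphi_t'(\gamma/2)\big)+C\beta(\gamma^2+\beta)|a_t|\rho_t^4+C\frac{\beta^2}{\gamma}\rho_t^4\\&\le-\mu\beta a_t^2+C\beta(\gamma^4+\beta/\gamma)\rho_t^8.\end{aligned}$$

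Since $|a_t|\le1$, we have $|\mathbb E\Phi_t-\mathbb Ea_t^2|\le C\beta/\gamma$. Therefore

$$\mathbb E\Phi_{t+1}\le(1-\mu\beta)\mathbb E\Phi_t+C\beta(\gamma^4+\beta/\gamma).$$

Iterating this inequality proves (5). ∎

The remaining lemmas assume (B1), (B2) and (6), so that $\beta=\gamma^5$ and $T=\gamma^{-8}$. They allow any fixed finite validation set with $M\succ0$. The inner rate is either fixed at $\kappa\gamma$ with $\kappa>0$, or learned, in which case we set $\kappa=1/2$.

Put $u_t=w_t-w^*$, $\rho_t=1+\|u_t\|$, $G_t^+=G_t(\theta_{t+1})$, and $b=\nabla V(w^*)$. Then $\nabla V(w^*+u)=Mu+b$. A subscript $t$ on a function of $\theta$ means evaluation at $\theta_t$. We have $G_t=\hat H_tu_t-\xi_t$, where

$$\hat H_t=\frac1n\sum_iP_t(z_{t,i})x_{t,i}x_{t,i}^\top,\qquad\xi_t=\frac1n\sum_iP_t(z_{t,i})x_{t,i}\varepsilon_{t,i}.$$

By boundedness, the vectors $g_{t,i}$, $G_t$, $G_t^+$, $v_t$ and $u_{t+1}$ have norm at most $C\rho_t$. Hence

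$$|\alpha_{t+1}-\alpha_t|+\|\theta_{t+1}-\theta_t\|\le C\beta\rho_t^2,\qquad\|G_t^+-G_t\|\le C\beta\rho_t^3.\tag{14}$$

Let $f(z)$ be bounded and determined before iteration $t$, and let $F=\frac1n\sum_if(z_{t,i})g_{t,i}$. Given the inputs of the batch, the noises are independent and centered. Thus

$$\mathbb E_tF=\mathbb E_z[fxx^\top]u_t,\qquad\mathbb E_t[FG_t^\top]=\tfrac1n\mathbb E_z[f\tau_txx^\top]+O(\|u_t\|^2).\tag{15}$$

Finally, fix $\lambda_0>0$ with $(\inf P)\,\mathbb E_z[xx^\top]\succeq\lambda_0I$. In particular, $H_\theta\succeq\lambda_0I$.

**Lemma 3.** *For $k=1,2,3,4$, we have $\mathbb E\|u_t\|^{2k}\le C(e^{-\lambda_0\gamma t/8}+\gamma^k)$. Moreover, $\mathbb E(\alpha_t-\kappa\gamma)^2\le C\gamma^4$ for $t\ge\gamma^{-6}$.*

*Proof.* By (14) and compactness,

$$\|\theta_{t+1}-\theta_t\|\le C\min\{1,\beta\rho_t^2\}\le C\sqrt\beta\rho_t.$$

In $\langle u_t,G_t^+\rangle$, bound the weights in the quadratic part from below, and replace $\theta_{t+1}$ by $\theta_t$ in the noise part. This gives

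$$\langle u_t,G_t^+\rangle\ge\frac{\inf P}{n}\sum_i(x_{t,i}^\top u_t)^2-\langle u_t,\xi_t\rangle-C\sqrt\beta\rho_t\|u_t\|.$$

For large $T$, it follows that $\mathbb E_t\langle u_t,G_t^+\rangle\ge\frac{\lambda_0}{2}\|u_t\|^2-C\beta$.

Set $Y_t=\gamma+\|u_t\|^2$ and $Z_t=Y_{t+1}-Y_t=-2\gamma\langle u_t,G_t^+\rangle+\gamma^2\|G_t^+\|^2$. Then

$$\mathbb E_tZ_t\le-\tfrac{\lambda_0}{2}\gamma Y_t+C\gamma^2,\qquad|Z_t|\le C\gamma(\sqrt{Y_t}+Y_t)\le Y_t,$$

where the last step uses $Y_t\ge\gamma$. The binomial formula and Young's inequality give

$$\begin{aligned}\mathbb E_tY_{t+1}^k&\le Y_t^k+kY_t^{k-1}\mathbb E_tZ_t+CY_t^{k-2}\mathbb E_tZ_t^2\\&\le(1-\lambda_0\gamma/4)Y_t^k+C\gamma^2Y_t^{k-1}\\&\le(1-\lambda_0\gamma/8)Y_t^k+C\gamma^{k+1}.\end{aligned}$$

Iterating proves the first claim, and hence $\mathbb E\rho_t^8\le C$.

The second claim is trivial for a fixed inner rate. For a learned rate, we check the hypotheses of Lemma 2. The function $\varphi_t$ is quadratic, with

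$$\varphi_t''=\mathbb E_t[G_t^\top MG_t]\ge\operatorname{tr}(M\Sigma_t)/n.$$

This is bounded away from zero, so (A2) holds. Bound (12) follows from the norm bounds above. For (13), note that $\varphi_t(\gamma)-\varphi_t(0)=\gamma\varphi_t'(\gamma/2)$ exactly, and that (14) gives $|V(w_{t+1})-V(w_t-\gamma G_t)|\le C\gamma\beta\rho_t^4$. Now apply (5), with $\beta/\gamma=\gamma^4$ and $\beta t\ge1/\gamma$. ∎

**Lemma 4.** *Let $U$ have a Lipschitz gradient and satisfy $U\circ\Pi_\Theta\le U$. Then*

$$-\frac1T\sum_{t=0}^{T-1}\mathbb E\big\langle\nabla U(\theta_t),h_\kappa(\theta_t)\big\rangle\le C\gamma.$$

*Proof.* Define

$$f_\theta=\langle\nabla U(\theta),\nabla_\theta P_\theta\rangle,\qquad B_\theta=\mathbb E_z[f_\theta xx^\top],\qquad k_\theta=\mathbb E_z[f_\theta\tau_\theta\,x^\top Mx].$$

These are bounded and Lipschitz on $\Theta$, and $\langle\nabla U,h_\kappa\rangle=\operatorname{tr}(BMS)-2\kappa k$.

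With $F_t=\frac1n\sum_if_t(z_{t,i})g_{t,i}$, update (2) gives

$$U(\theta_{t+1})-U(\theta_t)\le\beta\alpha_t\langle F_t,v_t\rangle+C\beta^2\rho_t^4.$$

The mean of $v_t$ over the validation batch is $M(u_t-\alpha_tG_t)+b$. By (15),

$$\frac{\mathbb E_tU(\theta_{t+1})-U(\theta_t)}{\beta}\le\alpha_tu_t^\top B_t(Mu_t+b)-\frac{\alpha_t^2k_t}{n}+C\alpha_t^2\|u_t\|^2+C\beta\rho_t^4.\tag{16}$$

We cancel the first term with a corrector. Let $Q_\theta$ be the symmetric solution of $H_\theta Q+QH_\theta=\frac12(B_\theta M+MB_\theta)$, and let $\ell_\theta=H_\theta^{-1}B_\theta b$. Both are bounded and Lipschitz, because $H_\theta\succeq\lambda_0I$. By (9),

$$\operatorname{tr}(Q\Sigma)=\tfrac12\operatorname{tr}\big((HQ+QH)S\big)=\tfrac12\operatorname{tr}(BMS).$$

Set $\chi_t(u)=\alpha_t(u^\top Q_tu+\ell_t^\top u)$. Expanding and using (15) with $f=P_t$,

$$\mathbb E_t\chi_t(u_t-\gamma G_t)-\chi_t(u_t)=-\gamma\alpha_tu_t^\top B_t(Mu_t+b)+\frac{\gamma^2\alpha_t}{2n}\operatorname{tr}(B_tMS_t)+O(\gamma^2\alpha_t\|u_t\|^2).\tag{17}$$

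By (14), changing the coefficients and the argument of $\chi_t$ costs

$$|\chi_{t+1}(u_{t+1})-\chi_t(u_t-\gamma G_t)|\le C\beta\rho_t^4.\tag{18}$$

Let $\Psi_t=U(\theta_t)/\beta+\chi_t(u_t)/\gamma$. Combining (16)–(18),

$$\mathbb E_t\Psi_{t+1}-\Psi_t\le\frac{\alpha_t}{n}\Big(\frac\gamma2\operatorname{tr}(B_tMS_t)-\alpha_tk_t\Big)+C(\alpha_t^2+\gamma^2)\|u_t\|^2+C\gamma^4\rho_t^4.$$

Write $a_t=\alpha_t-\kappa\gamma$, so that $|a_t|\le1$. The right-hand side is at most

$$\frac{\kappa\gamma^2}{2n}\langle\nabla U(\theta_t),h_\kappa(\theta_t)\rangle+C\big(\gamma|a_t|+a_t^2+(\gamma^2+|a_t|)\|u_t\|^2+\gamma^4\rho_t^4\big).$$

For $t\ge T_0=\lceil\gamma^{-6}\rceil$, Lemma 3 gives $\mathbb Ea_t^2\le C\gamma^4$ and $\mathbb E\|u_t\|^4\le C\gamma^2$. By Cauchy–Schwarz, the remainder therefore has expectation at most $C\gamma^3$. Also $|\mathbb E\Psi_t|\le C/\beta=CT\gamma^3$.

Summing over $T_0\le t<T$ and dividing by $T\kappa\gamma^2/(2n)$ gives the claimed bound for these terms. The first $T_0$ terms contribute $O(T_0/T)=O(\gamma^2)$. ∎

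**Lemma 5.** *The averaged iterate satisfies*

$$\mathbb E\Big\|\bar w_T-w^*-\frac1T\sum_{t<T}H_t^{-1}\xi_t\Big\|^2\le\frac{C\gamma}{T}.$$

*Proof.* Rearranging (3),

$$u_t-H_t^{-1}\xi_t=H_t^{-1}\frac{u_t-u_{t+1}}{\gamma}-H_t^{-1}(\hat H_t-H_t)u_t-H_t^{-1}(G_t^+-G_t).$$

It suffices to show that the sum over $t<T$ of each term on the right has $L^2$ norm $O(\sqrt{T\gamma})=O(\gamma^{-7/2})$.

By summation by parts, the first sum equals

$$\frac1\gamma\Big(H_0^{-1}u_0-H_T^{-1}u_T+\sum_{t<T}(H_{t+1}^{-1}-H_t^{-1})u_{t+1}\Big).$$

By (14) and Hölder's inequality, each summand has $L^2$ norm at most $C\beta\|\rho_t\|_{L^8}^2\|u_{t+1}\|_{L^4}$. Lemma 3 then bounds the norm of the whole expression by

$$C\gamma^{-1}\big(1+\beta(\gamma^{-1}+T\sqrt\gamma)\big)=O(\gamma^{-7/2}).$$

The second sum is a martingale, with squared $L^2$ norm at most $C\sum_t\mathbb E\|u_t\|^2\le C(\gamma^{-1}+T\gamma)$. By (14), the third sum has $L^2$ norm at most $CT\beta=C\gamma^{-3}$. ∎

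### A.3 Proof of Theorem 1

We apply Lemma 2 with $\rho_t=1$. Bound (12) follows from (A1).

Assumption (A1) also gives $\|\theta_{t+1}-\theta_t\|\le C\beta$. Hence $\|G_t(\theta_{t+1})-G_t\|\le C\beta$, and $|\mathbb E_tV(w_{t+1})-\varphi_t(\gamma)|\le C\gamma\beta$. Since $\varphi_t''$ is Lipschitz with a uniform constant, Taylor expansion about $\gamma/2$ yields

$$|\varphi_t(\gamma)-\varphi_t(0)-\gamma\varphi_t'(\gamma/2)|\le C\gamma^3.$$

As $\varphi_t(0)=V(w_t)$, this proves (13). ∎

### A.4 Proof of Theorem 2

The statement about $\alpha_t$ is contained in Lemma 3. For the rest, we construct a function $U$ as in Lemma 4, and a function $\psi$ with $\psi'\ge m>0$ on $[\inf\tau,\sup\tau]$, such that

$$\big|\langle\nabla U(\theta),\nabla_\theta\log P_\theta(z)\rangle-\psi(\tau_\theta(z))\big|\le\delta\quad\text{for all }\theta\in\Theta\text{ and }z.\tag{19}$$

For an exact class, let $c_0$ be the constant value of $\tau_{\theta^*}$. Otherwise let $(\theta^*,c_0)$ attain the minimum in (4).

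*General networks and class (i).* Take $U=\frac12\|\theta-\theta^*\|^2$ and $\psi(\tau)=\log(\tau/c_0)$, so that $m=1/\sup\tau$. By Taylor's formula, $\langle\theta-\theta^*,\nabla_\theta\log P_\theta\rangle$ differs from

$$\log P_\theta-\log P_{\theta^*}=\psi(\tau_\theta)-\log(\tau_{\theta^*}/c_0)$$

by at most the second term of (4). This gives (19). In class (i), both terms of (4) vanish.

*Class (ii).* Take the same $U$. The inner product in (19) equals $(P_\theta-P_{\theta^*})/P_\theta=1-c_0/\tau_\theta$, so we use $\psi(\tau)=1-c_0/\tau$.

*Class (iii).* Write $\mathrm s$ for the sigmoid, and take

$$U(\theta)=\sum_j\int_{\theta_j^*}^{\theta_j}\frac{\log\big(\mathrm s(r)/\mathrm s(\theta_j^*)\big)}{1-\mathrm s(r)}\,dr,$$

where each integrand is extended by its endpoint values outside the corresponding side of the box. The integrands are Lipschitz, nonpositive to the left of $\theta_j^*$, and nonnegative to the right. Hence $U\circ\Pi_\Theta\le U$. Since $(\log\mathrm s)'=1-\mathrm s$, the inner product in (19) equals $\psi(\tau_\theta)=\log(\tau_\theta/c_0)$.

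Now use (10) with $M=I$. By (19), Lemma 1(a) and Cauchy–Schwarz,

$$\begin{aligned}\langle\nabla U,h_{1/2}\rangle&=\mathbb E_z\big[\langle\nabla U,\nabla_\theta\log P\rangle\,P\,x^\top(S-\tau I)x\big]\\&\le-mD+\delta\sqrt{D\operatorname{tr}H}\ \le\ -\frac m2D+\frac{\delta^2\operatorname{tr}H}{2m}.\end{aligned}$$

Lemma 4 therefore gives

$$\frac1T\sum_{t<T}\mathbb ED(\theta_t)\le C\gamma+\frac{\sup_\theta\operatorname{tr}H_\theta}{m^2}\,\delta^2.$$

Parts (b) and (c) of Lemma 1 now give (7) and (8). When $\delta>0$, we may take

$$C'=\frac{(\sup\tau)^2\,\sup_\theta\operatorname{tr}H_\theta}{\inf_\theta\lambda_{\min}(H_\theta)^2\,\inf\tau}.$$

This is at most $(\sup P/\inf P)^3$ times a constant that depends only on the data distribution. ∎

### A.5 Proof of Theorem 3

We have

$$\frac1T\sum_{t<T}H_t^{-1}\xi_t-(w_T^{\rm or}-w^*)=\frac1{nT}\sum_{t,i}\Big(H_t^{-1}P_t(z_{t,i})-\frac{\Omega_*}{\sigma^2(z_{t,i})}\Big)x_{t,i}\varepsilon_{t,i}.$$

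The summands are martingale differences. By the identity in Lemma 1(b), the squared $L^2$ norm of this expression is $\frac1{nT^2}\sum_t\mathbb E\,\mathcal E(\theta_t)$. Combining this with (7) and Lemma 5 proves the bound.

The vector $w_T^{\rm or}-w^*$ is an average of $nT$ i.i.d. centered vectors with covariance $\Omega_*$. When $\delta=0$, the bound shows that $\sqrt{nT}(\bar w_T-w_T^{\rm or})\to0$ in $L^2$. The limit of the second moment follows, and the central limit theorem gives the limit in distribution. ∎

### A.6 Proof of Theorem 4

Take two equally likely groups, with parameters $\lambda,\epsilon>0$ to be chosen.

- Group 1 has $x=1$, symmetric noise $\pm1$, and weight $1-\theta$.
- Group 2 has $x=\sqrt\epsilon$, symmetric noise $\pm\sqrt{\epsilon/\lambda}$, and weight $\theta$.

The validation set is the single point $(1,w^*)$. The ratio of the two temperatures is

$$r=\frac{\epsilon\theta}{\lambda(1-\theta)},$$

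which increases from $0$ to $\infty$ as $\theta$ ranges over $(0,1)$. We specify $\Theta$ by a compact interval of values of $r$ that contains $1$. The class is then exact of type (ii).

Direct substitution gives

$$H=\tfrac12(1-\theta)(1+\lambda r),\qquad\Sigma=\tfrac12(1-\theta)^2(1+\lambda r^2),\qquad\Omega_*=\frac{2}{1+\lambda}.$$

With $s(r)=(1+\lambda r^2)/(1+\lambda r)$, we obtain

$$\frac{\Omega_\theta}{\Omega_*}=\frac{(1+\lambda)(1+\lambda r^2)}{(1+\lambda r)^2}=:L(r),\qquad h_\kappa=\frac{1-\theta}{2}\Big[2\kappa-s(r)+\epsilon\big(s(r)-2\kappa r\big)\Big].$$

*Case $\kappa>1/2$.* Put $r^\dagger=\sqrt{(2\kappa-1)/\lambda}$. As $\lambda\to0$, we have $r^\dagger\to\infty$ and $L(r^\dagger)\to2\kappa$. Fix $\lambda$ with $r^\dagger>1$ and $L(r^\dagger)>\Lambda$, and use the interval $[1/2,r^\dagger]$. On this interval, $s(r)<1+\lambda(r^\dagger)^2=2\kappa$. Hence $h_\kappa>0$ on $\Theta$ for small $\epsilon$.

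*Case $\kappa<1/2$.* Fix $\lambda$ with $\Lambda<1+\lambda<(1/\kappa-1)^2$. Then

$$(1+\lambda r)\big(s(r)-2\kappa\big)=\lambda(r-\kappa)^2+1-2\kappa-\lambda\kappa^2>0.$$

Since $L(0)=1+\lambda$, there is $r^\dagger\in(0,1)$ with $L(r^\dagger)>\Lambda$. Use the interval $[r^\dagger,2]$. Then $h_\kappa<0$ on $\Theta$ for small $\epsilon$.

In both cases, let $\theta^\dagger$ be the endpoint that corresponds to $r^\dagger$, and let $U=\frac12(\theta-\theta^\dagger)^2$. Then $-U'h_\kappa\ge c|\theta-\theta^\dagger|$ on $\Theta$ for some $c>0$. Lemma 4 gives $\frac1T\sum_t\mathbb E|\theta_t-\theta^\dagger|\to0$. By Lemma 5 and the orthogonality of the terms $H_t^{-1}\xi_t$,

$$nT\,\mathbb E(\bar w_T-w^*)^2=\frac1T\sum_{t<T}\mathbb E\,\Omega_{\theta_t}+o(1)\longrightarrow L(r^\dagger)\,\Omega_*>\Lambda\,\Omega_*.\qquad∎$$

### A.7 Proof of Theorem 5

Since $M$ is not a multiple of $I$, there is an orthonormal basis in which $M_{12}\ne0$. Use two groups $j\in\{0,1\}$, symmetric noise $\pm1$, and the policy $P_\theta=\exp(\theta j)$. Let

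$$H_0=\mathbb E_z[xx^\top]=\operatorname{diag}(4,1,\dots,1),\qquad A=\mathbb E_z[j\,xx^\top].$$

Any $0\preceq A\preceq H_0$ can be realized by a finitely supported distribution. We have

$$H_\theta=H_0+(e^\theta-1)A,\qquad\Sigma_\theta=H_0+(e^{2\theta}-1)A,\qquad h_{1/2}(\theta)=e^\theta\operatorname{tr}\big(AM(S_\theta-e^\theta I)\big).$$

Thus $S_0=I$ and $h_{1/2}(0)=0$. Differentiating (9) at $\theta=0$ gives

$$H_0S'+S'H_0=2A,\qquad h_{1/2}'(0)=\operatorname{tr}\big(AM(S'-I)\big).$$

First take $A=aa^\top$ with $a=(2\cos\phi,\sin\phi,0,\dots,0)^\top$. Then $A\preceq H_0$, because $a^\top H_0^{-1}a=1$. The nonzero entries of $S'$ are

$$S'_{11}=\cos^2\phi,\qquad S'_{22}=\sin^2\phi,\qquad S'_{12}=S'_{21}=\tfrac45\sin\phi\cos\phi.$$

Therefore $(S'-I)a=\frac35\sin\phi\cos\phi\,(-2\sin\phi,\cos\phi,0,\dots,0)^\top$, and

$$h_{1/2}'(0)=a^\top M(S'-I)a=\tfrac65M_{12}\phi+O(\phi^2).$$

Fix a small $\phi$ with the sign of $M_{12}$, so that this is positive. By continuity, it stays positive for $A=(1-\eta)aa^\top$ with a small $\eta>0$. We use this $A$, for which $H_0-A\succ0$. Choose $\theta^\dagger\in(0,\log2]$ such that $h_{1/2}>0$ on $(0,\theta^\dagger]$.

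We claim that $c=\mathcal E(\theta^\dagger)$ is positive. Otherwise Lemma 1(b) gives $P_{\theta^\dagger}x=Nx$ almost surely, with $N=H_{\theta^\dagger}\Omega_*$. The features of group 0 span $\mathbb R^d$ and have weight $1$, so $N=I$. This contradicts the weight $e^{\theta^\dagger}>1$ on group 1, whose features are not all zero.

Given $\delta_0>0$, take $\Theta=[\min\{\delta_0,\theta^\dagger/2\},\theta^\dagger]$. The weights lie in $[1,2]$, and the defect (4) is at most $\delta_0$. Since $h_{1/2}$ is bounded below by a positive constant on $\Theta$, Lemma 4 with $U=\frac12(\theta-\theta^\dagger)^2$ gives $\frac1T\sum_t\mathbb E|\theta_t-\theta^\dagger|\to0$. As $\mathcal E$ is Lipschitz on $\Theta$, we conclude that $\frac1T\sum_t\mathbb E\,\mathcal E(\theta_t)\to c$. ∎
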